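# THE FORWARD-PASS COST OF CONVEX OPTIMIZATION VIA SAMPLE-WISE LOSSES: A THRESHOLD AT TWO OUTPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A zeroth-order (ZO) forward pass evaluates all samples at one shared perturbed point. Recent optimizers use the resulting sample-wise losses and not only their mean. We ask how many passes any such method needs. We study averages of $n$ convex Lipschitz losses, each depending on $k$ linear outputs of the parameters, with exact full-batch evaluations, unrestricted perturbations and free computation. With one output and unknown $s$-sparse features, $O(s+\log^2(n/\varepsilon))$ passes reach error $\varepsilon$, whatever the dimension and conditioning. With two outputs, $n^{1/40}$ passes cannot reach error $n^{-4}$ for large $n$. This holds even if the features are known, each loss involves three parameters, and every pass returns all per-sample derivatives. The obstacle is the shared perturbation: with known features and a separate perturbation per sample, $O(\log^4(1/\varepsilon))$ passes suffice for two outputs. For three outputs the polynomial lower bound returns. Its exponent approaches $1/3$ for large constant $k$, nonsmooth losses and a known polytope as the feasible set.

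## 1 INTRODUCTION

Zeroth-order methods train models from loss values, and their cost is counted in forward passes. MeZO (Malladi et al., 2023) keeps only the batch mean of each pass. HiZOO (Zhao et al., 2025) spends a third pass per step on curvature. SWIZO (Anonymous, 2027) observes that a pass already contains one loss per sample, all taken under the same perturbation, and builds a preconditioner from their squared differences.

SWIZO reports savings of up to $3.3\times$. Its convergence bounds, however, are polynomial in the accuracy and contain a factor $\mathrm{tr}(M_t)/\beta_\ell$ or $\mathrm{tr}(M_t^{-1})$, both of which are at least the dimension $d$. It is therefore unclear how much the sample-wise losses are worth. If all samples have the same loss, they add nothing to the mean. A gain can be expected when each sample is much simpler than the whole objective, as with sparse features or a linear model with few logits.

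In this work, we measure simplicity by the number $k$ of linear outputs on which a sample depends. For convex losses, we determine for every fixed $k$ whether polylogarithmically many passes suffice. Our main contributions are as follows:

- For one output, we give an algorithm that uses $O(s+\log^2(n/\varepsilon))$ exact full-batch passes with unknown $s$-sparse features. Averaged losses require $\Omega(d)$ passes at error $1/(2d)$, even for $s=1$.
- For two outputs, we prove a polynomial lower bound at inverse-polynomial error. It covers every sample-wise statistic and every choice of shared perturbations.
- With known features, we show that separate perturbations make two outputs easy and leave three outputs hard. For large constant $k$, nonsmooth losses and a known feasible polytope, the lower bound improves to $n^{1/3-O(1/k)}$.

## 2 RELATED WORK

**Zeroth-order convex optimization.** From exact values of the objective alone, $O(d^2\log d\,\log(1/\varepsilon))$ evaluations suffice (Protasov, 1996). Kerger (2026) proves a nearly quadratic lower bound for deterministic methods, and Zhang et al. (2026) treat randomized methods. These results concern one number per query. Our first algorithm uses the full vector of losses, and needs $O(d+\log^2(n/\varepsilon))$ passes even with dense features.

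**Sums of low-dimensional functions.** Keeping one model per summand is classical. It appears in partitioned quasi-Newton methods (Griewank & Toint, 1982), derivative-free methods (Colson & Toint, 2005) and multicut methods (Birge & Louveaux, 1988). Our one-output algorithm adapts piecewise-linear approximation (Hochbaum & Shanthikumar, 1990) and iterative refinement (Adil et al., 2019; Jambulapati et al., 2024) to shared queries and unknown features. The closest complexity result is by Dong et al. (2022). When each summand involves a bounded number of coordinates, they use only polylogarithmically many subgradient calls per summand on average, made sequentially. We show that such calls cannot be arranged into polylogarithmically many rounds, already for three coordinates per summand.

**Lower bounds for parallel and finite-sum methods.** Nemirovski (1994), Bubeck et al. (2019) and Woodworth & Srebro (2016) hide a chain of directions inside high-dimensional functions. In our setting the directions are public, each summand has constant dimension, and queries may be arbitrarily far away. We are not aware of an earlier polynomial lower bound under these conditions. Our construction borrows pointer chasing (Nisan & Wigderson, 1993), polynomial set systems (Kautz & Singleton, 1964) and nonnegative sketches (Cormode & Muthukrishnan, 2005).

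## 3 METHODS

In this section, we define the model and present the two algorithms. We minimize

$$\mathcal L(\theta)=\frac1n\sum_{i=1}^n f_i(\theta),\qquad f_i(\theta)=\phi_i(A_i\theta),\tag{1}$$

over a known compact convex subset $\Theta$ of the unit ball of $\mathbb R^d$.

**Assumption 1 ($k$ outputs).** *Each feature matrix $A_i\in\mathbb R^{k\times d}$ has orthonormal rows. Each $\phi_i:\mathbb R^k\to\mathbb R$ is unknown, convex and 1-Lipschitz.*

A *shared pass* chooses $\theta\in\mathbb R^d$ and returns $f_1(\theta),\dots,f_n(\theta)$. A *private pass* chooses a separate $\theta_i$ for each sample and returns all $f_i(\theta_i)$. Values are exact, and computation and memory are free. An algorithm *reaches error* $\varepsilon\le1/2$ if, on every instance, it returns $\hat\theta\in\Theta$ with $\mathcal L(\hat\theta)\le\min_\Theta\mathcal L+\varepsilon$ with probability at least $2/3$.

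With batches of size $B$, our upper bounds are multiplied by $\lceil n/B\rceil$ and our lower bounds remain valid.

### 3.1 REFINEMENT ALONG A SHARED PERTURBATION

Let $k=1$ and write $f_i(\theta)=\phi_i(a_i^\top\theta)$. A single Gaussian direction $z$ moves every output $a_i^\top\theta$. Evaluating $\theta+tz$ on a geometric grid of scales $t$ therefore gives a piecewise-linear model of every loss at once. The model is accurate near $\theta$ and coarse far away. This is enough to halve the error, because half of a step towards the optimum can be charged to the full step.

### 3.2 OVERALL PROCEDURE

Set $\delta=\varepsilon/16$ and $M=20n$. Let $\mathcal G$ consist of $0$ and all $\pm2^j$ with $\delta/(2M)<2^j<4M$.

> **Algorithm 1** Sample-wise refinement
>
> 1. Draw $z\sim\mathcal N(0,I)$ and pick any $\theta\in\Theta$.
> 2. From $4s+2$ passes, discard nearly constant losses and estimate the other features by $\hat a_i$ (Lemma 2).
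> 3. Repeat $\lceil\log_2(4/\varepsilon)\rceil$ times:
>    - Make a shared pass at $\theta+tz$ for each $t\in\mathcal G$.
>    - Let $U_i$ interpolate $t\mapsto f_i(\theta+tz)$ linearly on $\mathcal G$, extending the two outer pieces.
>    - Replace $\theta$ by a minimizer over $\theta'\in\Theta$ of $\sum_i U_i\big(\hat a_i^\top(\theta'-\theta)/\hat a_i^\top z\big)$.
> 4. Return $\theta$.

For two outputs we use private passes and also maintain an affine lower bound on each loss. The difference between a loss and its lower bound is nonnegative and convex. On a line segment, such a function can be approximated within a constant factor by few affine minorants. We do this on the sides of concentric squares, and a geometric grid again handles the radial direction.

### 3.3 CONVERGENCE ANALYSIS

**Theorem 1.** *Let Assumption 1 hold with $k=1$ and unknown features having at most $s$ nonzero entries, where $s$ is known. Algorithm 1 reaches error $\varepsilon$ with $4s+2+O(\log^2(n/\varepsilon))$ shared passes. If the features are known, the term $4s+2$ is not needed.*

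**Theorem 2.** *Let Assumption 1 hold with $k=2$ and known features. Then $O(\log^4(1/\varepsilon))$ private passes reach error $\varepsilon$.*

The proofs are in Appendices A and B.

## 4 RESULTS

This section gives the lower bounds. Table 1 combines them with Theorems 1 and 2.

Table 1: Passes needed with known features, for $d=n$ large, $\varepsilon=n^{-4}$ and $\Theta$ the unit ball.

| Outputs per sample | Shared perturbation | Private perturbations |
|---|---|---|
| 1 | $O(\log^2 n)$ | $O(\log^2 n)$ |
| 2 | more than $n^{1/40}$ | $O(\log^4 n)$ |
| 3 or more | more than $n^{1/40}$ | more than $n^{1/40}$ |

### 4.1 ONE OUTPUT

Theorem 1 is optimal up to its additive logarithmic term, and it depends on seeing the individual losses.

**Proposition 1.** *Let $\Theta$ be the unit ball and $k=1$.*

*(a) With unknown $s$-sparse features, reaching error $1/2$ takes at least $s/6-1$ shared passes.*

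*(b) Let $n=d$ and $s=1$, and suppose that a pass returns only the mean loss of a chosen batch. Then reaching error $1/(2d)$ takes at least $d/6-1$ passes.*

In case (b), Algorithm 1 needs $O(\log^2d)$ passes. The proof is in Appendix C.

### 4.2 TWO AND THREE OUTPUTS

**Theorem 3.** *Let $n=d$ be sufficiently large and let $\Theta$ be the unit ball. Under Assumption 1, no algorithm reaches error $n^{-4}$ with at most $n^{1/40}$ passes in either of these cases:*

*(a) $k=2$ and the passes are shared;*

*(b) $k=3$ and the passes are private.*

*This holds even if the features are known, each loss involves at most three parameters and has an $O(n^4)$-Lipschitz gradient, and each pass also returns all derivatives of every loss.*

By convexity, the same bound applies to finding a point of the ball with $\|\nabla\mathcal L\|\le n^{-4}/2$.

The instance forces the minimizer to trace a hidden path of keys. Each link of the path is stored in small shifts of the facets of three-dimensional cones, and a probe of one cone exposes at most four facets. Two difficulties must be handled.

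**Errors must not grow along the path.** Mixing two keys in one cone gains more than the hidden shift is worth. We therefore spread each key over many cones, so that two keys have at most one cone in common.

**Spreading must not reveal the link.** With so many copies, every pass exposes some facets of every key. We therefore store the link as a small bias in random signs. The convex program sums all the signs and detects the bias, while an algorithm that does not yet know the key sees too few of them.

The proof is in Appendix D.

### 4.3 MORE OUTPUTS

With more outputs the random signs are unnecessary, and the exponent improves.

**Theorem 4.** *Fix an integer $m\ge4$ and let $k=3m+2$. For infinitely many $n=d$, there is a known polytope $\Theta$ on which no algorithm reaches error $n^{-4}$ with at most $n^{1/3-1/m}$ private passes under Assumption 1. This holds even if the losses depend on disjoint known blocks of parameters and each pass also returns a subgradient of every loss, selected by the oracle.*

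The proof is in Appendix E.

## 5 CONCLUSION

For convex losses with one output and sparse features, sample-wise losses can replace a cost linear in the dimension by a polylogarithmic one. With a shared perturbation this stops at two outputs, and with private perturbations it stops at three. The thresholds are exact, but we do not determine the optimal polynomial exponents. Our upper bounds count passes only. They use exact arithmetic, store a model of each sample, and take perturbations much larger than SWIZO's damping allows. We make no claim about their practical speed or about nonconvex losses.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## A PROOF OF THEOREM 1

Write $\zeta_i=a_i^\top z$. With probability at least $0.89$,

$$1/M\le|\zeta_i|\le M\ \text{ for all } i,\qquad \|z\|\le10\sqrt d.\tag{2}$$

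For $\theta,\theta'\in\Theta$, put $\tau_i(\theta')=a_i^\top(\theta'-\theta)/\zeta_i$. Then $f_i(\theta')=f_i(\theta+\tau_i(\theta')z)$, and $|\tau_i|\le2M$ under (2). Define $\hat\tau_i$ in the same way from $\hat a_i$.

*Proof.* Assume (2) and the conclusion of Lemma 2. Discarded losses change the error by at most $\delta$, so we omit them from $\mathcal L$. Let $\theta^*$ minimize what remains.

Consider one iteration and set $U(\theta')=\frac1n\sum_iU_i(\tau_i(\theta'))$. Linear interpolation overestimates a convex function, so $U\ge\mathcal L$ on $\Theta$. By Lemma 1,

$$U\Big(\frac{\theta+\theta^*}2\Big)\le\frac{\mathcal L(\theta)+\mathcal L(\theta^*)}2+\delta.$$

Each $U_i$ is $M$-Lipschitz. Hence the model built from the $\hat\tau_i$ differs from $U$ by at most $\delta$ on $\Theta$. Its minimizer $\theta^+$ satisfies

$$\mathcal L(\theta^+)-\mathcal L(\theta^*)\le\tfrac12\big(\mathcal L(\theta)-\mathcal L(\theta^*)\big)+3\delta.$$

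The initial error is at most $2$. The final error, including the discarded losses, is therefore at most $\varepsilon/2+7\delta\le\varepsilon$. Each iteration uses $|\mathcal G|=O(\log(n/\varepsilon))$ passes. $\square$

**Lemma 1.** *Assume (2), and let $g(t)=f_i(\theta+tz)$. For $|t|\le2M$, we have $U_i(t/2)\le\frac12(g(0)+g(t))+\delta$.*

*Proof.* If $|t|\le\delta/M$, this follows because $g$ and $U_i$ are $M$-Lipschitz and agree at $0$. Otherwise some $t'\in\mathcal G$ lies between $t/2$ and $t$. Convexity of $U_i$, and then of $g$, gives

$$U_i(t/2)-g(0)\le\frac t{2t'}\big(g(t')-g(0)\big)\le\frac12\big(g(t)-g(0)\big).\qquad\square$$

**Lemma 2.** *From $4s+2$ shared passes one can discard some losses and estimate the other features so that the following holds under (2), except on an event of probability $0.01$. Each discarded loss varies by at most $\delta$ on $\Theta$. For each other loss, $|\hat\tau_i-\tau_i|\le\delta/M$ for all $\theta,\theta'\in\Theta$.*

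*Proof.* Let $\Phi\in\mathbb R^{2s\times d}$ have unit rows and be injective on $s$-sparse vectors. A Vandermonde matrix with normalized rows has this property. At each of the two points $\pm Mz$, take forward differences with step $h$ along the rows of $\Phi$.

Let $\phi_i'$ be the right derivative and let $t=\pm M\zeta_i$. The differences estimate $\Phi g$, where $g=\phi_i'(t)a_i$. Each has error at most $\phi_i'(t+h)-\phi_i'(t-h)$. This function of $t$ has integral at most $4h$, and $t$ has density at most $1$. By Markov's inequality, all errors are at most $\sqrt h$ except with probability $8n\sqrt h$.

The best $s$-sparse least-squares fit $\hat g$ then satisfies $\|\hat g-g\|\le\omega:=C_\Phi\sqrt h$, where $C_\Phi$ depends only on $\Phi$. Take $h$ so small that $8n\sqrt h\le0.01$ and $\omega<\delta/4$, and keep the longer of the two fits.

If its norm is at most $\delta/4$, discard $f_i$. In that case $|\phi_i'|\le\delta/2$ at both $\pm M\zeta_i$, and hence on $[-1,1]$ by monotonicity.

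Otherwise set $\hat a_i=\hat g/\|\hat g\|$, which is within $8\omega/\delta$ of $a_i$ or $-a_i$. The sign does not affect $\hat\tau_i$. By (2), the claimed bound holds once $h$ is small enough in terms of $n,d,s,\varepsilon$. $\square$

## B PROOF OF THEOREM 2

Set $\delta=\varepsilon/60$, and let $\mathbb D$ be the disc of radius $4$ about the origin. We use the affine minorants of Lemma 3 with $\eta\le\delta$. We take $\eta$ so small that all calls succeed together with probability at least $2/3$, and assume that they do.

*Proof.* We maintain $\theta\in\Theta$ and affine functions $\mu_i\le\phi_i$ on $\mathbb D$. Each $\mu_i$ is a convex combination of minorants from Lemma 3. Put

$$V=\min_{\theta'\in\Theta}\frac1n\sum_i\mu_i(A_i\theta'),\qquad\Gamma=\mathcal L(\theta)-V.$$

Then $\Gamma$ bounds the error. Starting with minorants taken at the points $A_i\theta$ gives $\Gamma\le5$.

Let $D_i(y)=(\phi_i-\mu_i)(A_i\theta+y)$. For $\|y\|\le3$, this function is convex and 3-Lipschitz, with values in $[0,25]$. Apply Lemma 4 to all samples in parallel, obtaining functions $H_i$. Let $\theta'$ minimize

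$$\frac1n\sum_i\Big(\mu_i(A_i\theta')+H_i\big(A_i(\theta'-\theta)\big)\Big)$$

over $\Theta$, and let $V'\ge V$ be the minimum. Each summand is a maximum of affine minorants of $\phi_i$. By the minimax theorem, there are convex combinations $\mu_i'$ of these minorants whose average also has minimum $V'$ over $\Theta$.

The function $E=\frac1n\sum_i\mu_i(A_i\,\cdot)-V$ is affine and nonnegative on $\Theta$. With $\theta^+=(\theta+\theta')/2$, Lemma 4 gives

$$\begin{aligned}\mathcal L(\theta^+)-V&\le\frac{E(\theta)+E(\theta')}2+\frac5{8n}\sum_i\Big(D_i(0)+H_i\big(A_i(\theta'-\theta)\big)\Big)+10\delta\\&\le\frac58\big(\Gamma+V'-V\big)+10\delta.\end{aligned}$$

The new state $(\theta^+,\mu_i')$ thus has gap at most $\frac58\Gamma+10\delta$. After $O(\log(1/\varepsilon))$ iterations the gap is at most $\varepsilon$. Each iteration uses $O(\log^3(1/\varepsilon))$ private passes. $\square$

The next lemma is a simple case of the finite-difference argument of Lee et al. (2018).

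**Lemma 3.** *Let $\phi$ be convex and 1-Lipschitz on $\mathbb R^2$, let $p\in\mathbb D$, and let $0<\eta<1$. Three evaluations yield an affine $\mu$ with $\|\nabla\mu\|\le2$ such that, with probability at least $1-\eta$, $\mu\le\phi$ on $\mathbb D$ and $\mu(p)\ge\phi(p)-\eta$.*

*Proof.* Draw $p'$ uniformly from an axis-parallel square of side $\rho=\eta/10$ centered at $p$. Let $\hat g$ be the vector of forward differences at $p'$ with step $h$. Almost surely,

$$0\le\hat g_j-\partial_j\phi(p')\le\partial_j\phi(p'+he_j)-\partial_j\phi(p').$$

Integrating along coordinate $j$ shows that the right side has mean at most $2h/\rho$. For small $h$, we therefore have $\|\hat g-\nabla\phi(p')\|\le\eta/18$ with probability at least $1-\eta$. Take $\mu(y)=\phi(p')+\hat g^\top(y-p')-\eta/2$. $\square$

**Lemma 4.** *Let $D=D_i$. From $O(\log^3(1/\delta))$ evaluations one can construct $H$, the maximum of $0$ and finitely many affine minorants of $D$, such that*

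$$D(y/2)\le\tfrac58\big(D(0)+H(y)\big)+10\delta\qquad\text{for }\|y\|\le2.$$

*Proof.* Subtracting $\mu_i$ turns the minorants of Lemma 3 into 4-Lipschitz minorants of $D$. We include in $H$ the minorant at $0$ and all those computed below.

Consider the squares $\|y\|_\infty=2^j$ with $\delta/2\le2^j\le2$. On each side place a grid of spacing at most $\delta$, ordered from left to right. Consider also the levels $t=\delta(5/4)^r$, $r\ge0$, up to the first that exceeds $25$.

Fix a side and a level $t$. When a grid point is first examined, compute its minorant. Call the point *low* if the minorant is below $t$ there. Otherwise call it *falling* if the minorant decreases along the side, and *rising* if it does not. Add a falling sentinel at the left end and a rising sentinel at the right end.

Bisection finds a non-falling point $p$ whose left neighbor is falling. A second bisection finds a non-rising point $q$ whose right neighbor is rising. Then $H\ge t$ at all grid points to the left of $p$ or to the right of $q$. Between $p$ and $q$, we also have $H\ge t$ if $p$ is rising or $q$ is falling. In the remaining case both are low, and convexity gives $D\le t+\delta$ between them.

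So at every grid point and level, either $H\ge t$ or $D\le t+\delta$. Taking the least level above $H$ gives $D\le\frac54H+2\delta$ on the grids. By the Lipschitz bounds,

$$D\le\tfrac54H+10\delta\quad\text{on all the squares.}$$

If $\|y\|_\infty\ge\delta$, choose $\alpha\in[\frac12,1]$ with $\alpha y$ on a square. Convexity gives

$$H(\alpha y)\le\alpha H(y)+(1-\alpha)D(0),\qquad D(y/2)\le\frac{D(\alpha y)}{2\alpha}+\Big(1-\frac1{2\alpha}\Big)D(0).$$

Combining the last two displays proves the claim. If $\|y\|_\infty<\delta$, the claim follows from $H(y)\ge D(0)-7\delta$ and $D(y/2)\le D(0)+3\delta$.

The numbers of squares, levels and bisection steps are each $O(\log(1/\delta))$. $\square$

## C PROOF OF PROPOSITION 1

*Proof.* Let $g$ be uniform on the unit sphere of $\mathbb R^q$. For (a), take $q=s$ and let every loss equal $\sum_{j\le s}g_j\theta_j$. For (b), take $q=d$ and $f_i(\theta)=g_i\theta_i$. In both cases a pass reveals one linear measurement of $g$, and success requires $(g^\top\hat\theta)^2\ge1/4$.

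Orthonormalize the $N$ measurement vectors, followed by the output. By rotational symmetry, the coordinates of $g$ in this adaptively chosen system have the same law as its first coordinates. Hence $\mathbb E(g^\top\hat\theta)^2\le(N+1)/q$. Success with probability $2/3$ forces $N+1\ge q/6$. $\square$

## D PROOF OF THEOREM 3

**Parameters.** Let $J$ be the largest power of two with $J^{38}\le n$. With $K=2^{13}$, set

$$\Delta=KJ^4,\quad p=K^5J^{16},\quad\beta=24J\sqrt{\frac{\ln J}p},\quad\gamma=\frac1{12J},\quad\eta=\frac1n.$$

For large $n$, we have $\beta\le\frac12$, $\ 8\Delta^2/(\beta p)\le\gamma$ and $2\eta/\beta+\eta\le\gamma$.

**Keys.** Choose $\Delta$ slopes in the field $\mathbb F_p$ and number them $1,\dots,\Delta$. A *key* is a line in $\mathbb F_p^2$ with one of these slopes. Its *label* $\sigma(a)$ is the number of its slope. Each key has $p$ points, two keys meet in at most one point, and every point lies on exactly one key of each label.

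There are $W=\Delta p=2^\ell$ keys, which we identify with $\ell$-bit strings. Write $a\cdot b$ for the string obtained from $a$ by deleting the first bit and appending $b$.

**Hidden data.** Draw uniform bits $b_1,\dots,b_J$. Fix $a_1$ and set $a_{t+1}=a_t\cdot b_t$.

A *bucket* is a triple $(t,b,P)$ with $1\le t\le J$, $b\in\{0,1\}$ and $P\in\mathbb F_p^2$. It holds one *share* $c_{t,b,P,\sigma}\in\{-1,1\}$ for each label $\sigma$. A share is *planted* if $b=b_t$, $P\in a_t$ and $\sigma=\sigma(a_t)$. Given the bits, shares are independent. Planted shares have mean $\beta$, and the others have mean $0$.

Put $\bar c_{t,b}=\frac1p\sum_{P\in a_t}c_{t,b,P,\sigma(a_t)}$. By Hoeffding's inequality and a union bound, with probability at least $1-4/J$,

$$\big|\bar c_{t,b}/\beta-\mathbf 1\{b=b_t\}\big|\le\gamma\quad\text{for all }t,b.\tag{3}$$

**Constraints.** The variables are $w_{t,a}$ for $t\le J+1$, and one variable $y_{t,b,P}$ per bucket. The public constraints are

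$$w\ge0,\qquad\sum_aw_{t,a}\le1,\qquad w_{1,a_1}\ge1,\qquad w_{t+1,a\cdot b}\ge\frac1{\beta p}\sum_{P\in a}y_{t,b,P}-\gamma,\tag{4}$$

for all admissible $t,a,b$. Each bucket has three linear forms,

$$u=\sum_{a\ni P}w_{t,a},\qquad v=\sum_{a\ni P}\sigma(a)w_{t,a},\qquad z=y_{t,b,P}+4\sum_{a\ni P}\sigma(a)^2w_{t,a}.$$

For each label $\sigma$, put

$$e_\sigma=8\sigma v-4\sigma^2u-z=-y_{t,b,P}-4\sum_{a\ni P}\big(\sigma-\sigma(a)\big)^2w_{t,a}.\tag{5}$$

The corresponding hidden penalty, with $c=c_{t,b,P,\sigma}$, is

$$\psi_\sigma=\max\{0,\ e_\sigma+cu-\eta,\ 2(e_\sigma-u)\}.\tag{6}$$

It is a convex function of the two outputs $(e_\sigma,u)$. The last piece masks the share when $e_\sigma$ is large.

**Losses.** Consider each linear form $\sum_j\alpha_jx_j$ that occurs in (4) or as $u$, $v$ or $z$. Introduce running sums $S_j$ as new parameters, with $S_0=0$ and penalties $|S_j-S_{j-1}-\alpha_jx_j|$. Use the last running sum in place of the form, and penalize each inequality in (4) by a hinge.

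Every penalty now involves at most three parameters. The numbers of penalties and of parameters are $O(J\Delta p^2)=O(J^{37})$. All penalties, and the forms $e_\sigma$ and $u$, are $G$-Lipschitz with $G=O(J^8)$.

At the point given in Lemma 5, all parameters are $O(J^8)$, so its norm is at most some $\rho=O(J^{26.5})$. Thus $\rho G\le n$ for large $n$. Replace each penalty $g$ by $\theta\mapsto g(\rho\theta)/(\rho G)$. Then convolve it, in its own outputs, with a smooth probability density supported within radius $n^{-4}$. The result is convex and 1-Lipschitz, has an $O(n^4)$-Lipschitz gradient, and changes by at most $n^{-4}$.

For part (a), each smoothed penalty is one sample. For part (b), the $\Delta$ smoothed penalties (6) of a bucket are averaged into one sample, which depends on $(u,v,z)$. In both cases we pad with zero losses and unused parameters. The features do not depend on the hidden data.

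*Proof.* Assume (3). By Lemma 5, the unsmoothed objective vanishes at a point of the unit ball. An output with error at most $n^{-4}$ thus has unsmoothed objective at most $3n^{-4}$. Each penalty enters that objective with weight at least $1/(n\Delta\rho G)$, so each is at most $3\Delta n^{-2}$.

A linear form has at most $W+2$ terms. Replacing the running sums by the exact forms therefore leaves all penalties at most $O(G\Delta Wn^{-2})=O(J^{32}n^{-2})\le\eta$. By Lemma 6, the output determines a list of at most four keys that contains $a_{J+1}$.

In both parts, a pass probes each bucket at a single point $(u,v,z)$. By Lemma 7, its answers can be computed from at most four shares per bucket, chosen using only the probe. Apply Lemma 8 with $r=4$. Since $\ell\ge20\ln J$,

$$\beta^2R=\frac{4\beta^2pJ^2}{\ell\Delta}=\frac{2304\ln J}{K\ell}\le\frac{116}K.$$

Hence an algorithm with $\lfloor J/\ell\rfloor-1$ passes succeeds with probability at most $4/J+4/W+0.1$, which is less than $2/3$. Finally, $J>n^{1/38}/2$ and $\ell=O(\log n)$, so $\lfloor J/\ell\rfloor-1\ge n^{1/40}$ for large $n$. $\square$

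**Lemma 5.** *Assume (3). Set $w_{t,a}=\mathbf 1\{a=a_t\}$. Set $y_{t,b,P}=c_{t,b,P,\sigma(a_t)}$ for $P\in a_t$, and $y_{t,b,P}=0$ otherwise. Then (4) holds and every penalty (6) vanishes.*

*Proof.* If $P\notin a_t$, then $u=e_\sigma=0$. If $P\in a_t$, then $u=1$. In this case $e_\sigma=-c$ for $\sigma=\sigma(a_t)$, and $e_\sigma\le-3$ for the other labels. So (6) always vanishes.

Only the last constraint of (4) needs checking. For $a\ne a_t$, its right side is at most $1/(\beta p)-\gamma\le0$. For $a=a_t$, it equals $\bar c_{t,b}/\beta-\gamma$, which is at most $\mathbf 1\{b=b_t\}$ by (3). $\square$

**Lemma 6.** *Assume (3). Suppose that $(w,y)$ violates each constraint of (4) by at most $\eta$, and that every penalty (6) is at most $\eta$. Then $\|w_t\|_1\le2$ for all $t$, and $w_{J+1,a_{J+1}}\ge\frac12$. In particular, $a_{J+1}$ is one of at most four keys with $w_{J+1,a}\ge\frac12$.*

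*Proof.* First, $\|w_t\|_1\le1+\eta+2W\eta\le2$. Take $b=b_t$, $\sigma=\sigma(a_t)$ and $P\in a_t$. By (5) and (6),

$$y_{t,b,P}\ge\sum_{a\ni P}\Big(c_{t,b,P,\sigma}-4\big(\sigma-\sigma(a)\big)^2\Big)w_{t,a}-2\eta.$$

Sum this over $P\in a_t$. Every key $a\ne a_t$ occurs at most once, with a coefficient of magnitude at most $4\Delta^2$. Therefore

$$\sum_{P\in a_t}y_{t,b,P}\ge p\,\bar c_{t,b}\,w_{t,a_t}-8\Delta^2-2p\eta.$$

By (3) and (4),

$$w_{t+1,a_{t+1}}\ge w_{t,a_t}-2\gamma-\frac{8\Delta^2}{\beta p}-\frac{2\eta}\beta-\gamma-\eta\ge w_{t,a_t}-5\gamma.$$

After $J$ steps, at least $1-\eta-\frac5{12}\ge\frac12$ remains. $\square$

**Lemma 7.** *For every probe $(u,v,z)$ of a bucket, there is a set of at most four labels, determined by the probe, with the following property. For every other label, the smoothed penalty (6) does not depend on its share in a neighborhood of the probe.*

*Proof.* The middle piece of (6) exceeds both other pieces only if

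$$\eta-|u|<e_\sigma<3|u|-\eta.$$

This requires $|u|>\eta/2$ and $|e_\sigma|<3|u|$. Smoothing moves $e_\sigma$ and $u$ by at most $n^{-3}$. So, for large $n$, the share matters near the probe only if $u\ne0$ and $|e_\sigma|\le4|u|$.

For $u\ne0$, the ratio $e_\sigma/u$ equals $-4(\sigma-v/u)^2$ plus a term independent of $\sigma$. Among any three integers on the same side of $v/u$, two give ratios that differ by at least $16$. The interval $[-4,4]$ has length $8$, so at most two labels on each side qualify. $\square$

**Lemma 8.** *Suppose that an algorithm reads at most $r$ shares per bucket in each round, choosing them from the results of earlier rounds. After $T=\lfloor J/\ell\rfloor-1$ rounds it lists at most four keys. Put $R=rpJ^2/(\ell\Delta)$. The list contains $a_{J+1}$ with probability at most*

$$4/W+\sqrt{\beta^2R/2}.$$

*For any other laws of the planted and unplanted shares, still independent given the bits, the probability is at most $4/W+R$.*

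*Proof.* Fix the algorithm's random seed, and sample each share when it is first read. Let $\mathbb P$ be the true joint law of the bits and the transcript.

Call a first reading *early* if it occurs in round $j$ and concerns a planted share with $t>j\ell$. Define $\mathbb Q$ like $\mathbb P$, except that early readings are drawn from the unplanted law.

Under $\mathbb Q$, the first $j-1$ rounds are independent of all bits with index above $(j-1)\ell$. For $t>j\ell$, the pair $(a_t,b_t)$ consists of such bits. It is therefore uniform and independent of the readings chosen for round $j$. Each of the at most $2rp^2$ readings with index $t$ is planted with probability $1/(2W)$. Summing over $j$ and $t$, the expected number of early readings under $\mathbb Q$ is at most

$$TJ\cdot\frac{rp^2}W\le R.$$

Since $T\ell\le J-\ell$, the key $a_{J+1}$ is uniform and independent of the whole transcript under $\mathbb Q$. So the list contains it with $\mathbb Q$-probability at most $4/W$.

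An early reading contributes $-\frac12\ln(1-\beta^2)\le\beta^2$ to $\mathrm{KL}(\mathbb Q\|\mathbb P)$, and other readings contribute nothing. The chain rule and Pinsker's inequality give the first bound. For the second, couple the two processes until the first early reading. $\square$

## E PROOF OF THEOREM 4

We modify the construction of Appendix D. Let $q$ be a large power of two, and set

$$p=q^m,\quad n=p^3,\quad\Delta=p^3,\quad J=\Big\lfloor\frac p{432\,mq^2}\Big\rfloor,\quad\beta=1,\quad\gamma=\frac1{12J}.$$

Keys are now the graphs of polynomials of degree at most three over $\mathbb F_p$. Two keys meet in at most three points. The label of a key consists of its three nonconstant coefficients, encoded as a vector in $\{1,\dots,q\}^{3m}$. Every point still lies on exactly one key of each label, so Lemma 8 applies with $W=p^4$. Planted shares equal $1$, and all others equal $0$.

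Define $u$ and $v\in\mathbb R^{3m}$ as before, and put

$$z=y_{t,b,P}+4\sum_{a\ni P}\|\sigma(a)\|^2w_{t,a},\qquad e_\sigma=8\sigma^\top v-4\|\sigma\|^2u-z.$$

Identity (5) holds with $\|\sigma-\sigma(a)\|^2$ in place of the square. Each bucket has its own block $(u,v,z)$ of $k=3m+2$ parameters, and the loss

$$\max\Big\{0,\ \max_\sigma\big(e_\sigma+c_{t,b,P,\sigma}\,u\big)\Big\}.\tag{7}$$

Let $\Theta$ be the image, in these blocks, of the polytope given by (4) and $\|y\|_\infty\le1$. It does not depend on the hidden data. There are $2kJp^2\le n$ parameters, and we pad as before. The radius of $\Theta$ is $O(\sqrt n\,mq^2)$ and the losses are $O(mq^2)$-Lipschitz. We rescale both to at most one.

*Proof.* The point of Lemma 5 makes every loss (7) vanish. It satisfies (4) because $3/p\le\gamma$.

For large $q$, error $n^{-4}$ forces each unscaled loss to be at most $\gamma$. Take any feasible preimage $(w,y)$ of such an output, and repeat the proof of Lemma 6. Now $\|w_t\|_1\le1$, and each key $a\ne a_t$ occurs at most three times, with a coefficient of magnitude at most $12mq^2$. Thus

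$$w_{t+1,a_{t+1}}\ge w_{t,a_t}-\frac{36mq^2}p-2\gamma\ge w_{t,a_t}-3\gamma.$$

So $w_{J+1,a_{J+1}}\ge3/4$, and the output identifies $a_{J+1}$.

Next we bound the number of shares that a probe reads. Changing a share changes a piece of (7) by at most $|u|$.

- If $u>0$, each coordinate of a maximizing label is one of the two allowed integers nearest to the corresponding coordinate of $v/u$. Otherwise a step towards that value would increase $e_\sigma$ by at least $4u$.
- If $u<0$, each coordinate of a maximizing label is $1$ or $q$. Otherwise a step in one of the two directions would increase $e_\sigma$ by at least $4|u|$.
- If $u=0$, some maximizing label has all its coordinates in $\{1,q\}$.

In every case, the value and a subgradient are determined by $r=2^{3m}$ shares, chosen using only the probe.

Here $R\le2^{3m}J^2/p^2\le2^{3m}/q^4$. By the second bound of Lemma 8, an algorithm with $\lfloor J/\ell\rfloor-1$ passes succeeds with probability tending to zero as $q\to\infty$. Finally, $\lfloor J/\ell\rfloor-1\ge q^{m-3}=n^{1/3-1/m}$ for large $q$. $\square$
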